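# Testing Symmetry from Inexact Residuals: Minimax Rates and the Required First-Stage Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Symmetry tests are often applied to residuals under an assumption that bounds only their distance $\delta$ from the true errors. This paper determines what such an assumption permits. We consider bounded densities whose odd part has Sobolev smoothness $s\ge1$, and tests that use $n$ residuals and know the class and $\delta$. If the residuals may depend arbitrarily on the sample within uniform distance $\delta\le1$, the minimax $L^2$ separation rate is
$$n^{-\frac{2s}{4s+1}}+\Big(\frac{\delta^2}{n\ell}\Big)^{\frac{s}{4s+3}}+\delta^{\frac{s}{s+1}},\qquad \ell=\log\Big(e+\delta n^{\frac{4s+5}{8s+2}}\Big).$$
The logarithm disappears under a mean-square bound, and the whole middle term disappears for independent perturbations. If the first-stage errors are also independent of the true errors, and the latter have mean zero, bounded variance and a Sobolev density, the rate is $n^{-2s/(4s+1)}+\delta^{\min(s,3)}$. An example shows that the accuracy condition of Hirukawa and Sakudo does not by itself preserve the level of their split-sample test.

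**Keywords:** conditional symmetry; degenerate $U$-statistic; generated residuals; minimax testing; sample splitting; Wasserstein contamination

**MSC:** 62G10; 62C20; 62G35

**JEL:** C12; C14

## 1. Introduction

Symmetry of the disturbance underlies much of adaptive and robust regression. Since disturbances are unobserved, it is tested on residuals, and the first stage must be accurate enough not to distort the test. One can analyze a particular first-stage estimator, as Neumeyer and Dette [1] do. Or one can assume only a rate of convergence, which is attractive when the estimator is a black box.

Fernandes, Mendes and Scaillet [2] introduced a split-sample symmetry test ("SSST") based on asymmetric kernels. Hirukawa and Sakudo [3] ("HS") extended it to the generalized gamma kernels. Theorem 3 of HS states that a first stage with uniform error $o_p(n^{-r})$ is negligible for suitable smoothing whenever $2/7<r\le1/2$. They compare this with the requirement $r>4/9$ in [2].

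We ask how small $r$ can be for *any* residual-based test that is to keep the rate attainable with observed errors. For two derivatives, the smoothness used by HS, the answer is as follows.

- If only the accuracy is known, the threshold is $r=13/18$.
- If the pairs of errors and residuals are i.i.d., it is $r=2/3$.
- If the first-stage errors are moreover independent of the true errors, and the density is smooth on the whole line with mean zero and bounded variance, it is $r=2/9$.

Thus no exponent in the range of HS suffices by itself, whereas an additive fit on a separate sample allows a smaller exponent than theirs. These thresholds follow from matching upper and lower bounds for every $s\ge1$ and $0\le\delta\le1$.

The rate $n^{-2s/(4s+1)}$ and the method of random bumps are due to Ingster [4]. The work closest to ours is that of Chao and Dobriban [5], who study estimation when every observation is moved slightly, either jointly or independently. Their two models give the same rate for location. They treat pointwise density estimation under independent perturbations, and our term $\delta^{s/(s+1)}$ is the analogue of theirs. For testing, we find that the two models can differ by a power of $n$.

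Other work on robust testing allows a fraction of the observations to be replaced. Acharya, Sun and Zhang [6] obtain lower bounds for discrete distributions by transporting a mixture of alternatives to the null, an idea that we borrow. Canonne *et al.* [7] separate adaptive from oblivious contamination in Gaussian mean testing. Smirnov [8] asks when a data-dependent perturbation of a Gaussian sample is itself detectable. Kania *et al.* [9] enlarge the null by a fixed neighborhood and show that the chi-squared statistic can then be suboptimal. Treating a first stage through its accuracy alone follows Balakrishnan, Kennedy and Wasserman [10].

To our knowledge, the rates below have not been obtained before. The main lower bound uses a truncated version of Moser's flow [11], and the matching test uses $U$-statistics of every even order.

Section 2 reviews the SSST and gives the counterexample. Section 3 states the rates, Section 4 specifies the tests that attain them, and Section 5 concludes. All proofs are in the Appendix.

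We write $\|\cdot\|$ for the $L^2$ norm and $H^s$ for the $L^2$-Sobolev space. The positive constants $c,C$ may change from line to line. From Section 3 on, they depend only on the parameters $(s,L,\alpha)$ defined there. The expression $a\asymp b$ means $cb\le a\le Cb$.

## 2. The SSST with Generated Data: A Brief Review

Let $X_1,\dots,X_n$ be the positive observations and $Y_1,\dots,Y_n$ the absolute values of the negative ones. As in HS, they are independent samples with densities $f$ and $g$. The modified gamma kernel $K_x$ of Chen [12] is the gamma density with scale $b$, and with shape $x/b$ if $x\ge2b$ and $1+(x/2b)^2$ otherwise. Put
$$I_n=\frac1{n^2}\sum_{i\ne j}\{K_{X_j}(X_i)+K_{Y_j}(Y_i)-K_{Y_j}(X_i)-K_{X_j}(Y_i)\},$$
$$\hat\sigma^2=\frac1{n\sqrt\pi}\sum_{i}\{X_i^{-1/2}(\hat f+\hat g)(X_i)+Y_i^{-1/2}(\hat f+\hat g)(Y_i)\},$$
where $\hat f$ and $\hat g$ are the kernel density estimates. The SSST rejects when $nb^{1/4}I_n/\hat\sigma$ exceeds a normal quantile.

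In HS the error is $U=\xi(V_1,V_2;\theta_0)$. Their Assumption 5 requires that $\hat\theta-\theta_0$ and, uniformly, $\hat\xi-\xi$ be $o_p(n^{-r})$. Their Theorem 3 asserts that estimation changes $nb^{1/4}I_n$ by $o_p(1)$ under the null, provided that $b=n^{-q}$ and $\max(1-5q/4,q/2)<r\le1/2$.

**Proposition 1.** *Let $U$ be standard normal and $b=n^{-q}$ with $0<q<1$. There are nonrandom smooth increasing maps $T_n$, preserving signs, with $\sup_u|T_n(u)-u|=o(n^{-1/2})$ and the following property. Computed from the transformed data, $nb^{1/4}I_n$ and $nb^{1/4}I_n/\hat\sigma$ tend to infinity in probability. Computed from the original data, $nb^{1/4}I_n=O_p(1)$.*

The choice $\hat\xi=T_n\circ\xi$, $\hat\theta=\theta_0$ satisfies Assumption 5 of HS for every $r\le1/2$. Their Theorem 3 therefore needs a further restriction on the first stage at every admissible $(q,r)$.

## 3. Minimax Rates for Residual-Based Tests

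### 3.1. The Testing Problem

Let $U_1,\dots,U_n$ be i.i.d. with density $p$, and put $D_p(u)=p(u)-p(-u)$ for $u>0$. When $\Pr(U>0)=1/2$, the integrated squared error targeted by the SSST equals $4\|D_p\|^2$. We test
$$H_0:D_p=0\qquad\text{against}\qquad H_1:\|D_p\|\ge\rho .$$

**Assumption 1.** $p\le L$ and $\|D_p\|_{H^s(0,\infty)}\le L$.

**Assumption 2.** In addition, $\|p\|_{H^s(\mathbb R)}\le L$, $EU=0$ and $EU^2\le L$.

Assumption 1 allows a kink or a jump at the origin, and imposes no smoothness under $H_0$. The test sees only the residuals $\hat U_i=U_i+\Delta_i$. We consider four sets of first stages.

- **(J)** The $\Delta_i$ depend arbitrarily on the sample, and $\max_i|\Delta_i|\le\delta$.
- **(M)** The $\Delta_i$ depend arbitrarily on the sample, and $n^{-1}\sum_i\Delta_i^2\le\delta^2$.
- **(I)** The pairs $(U_i,\Delta_i)$ are i.i.d., and $|\Delta_i|\le\delta$.
- **(A)** As in (I), and $\Delta_i$ is independent of $U_i$.

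Model (J) expresses a uniform accuracy guarantee and nothing else. In a regression $V_1=m(V_2)+U$ with distinct regressor values, every residual vector in (J) arises from some in-sample fit with $\sup|\hat m-m|\le\delta$. Model (I) covers a transformation $\hat\xi$ fitted on a separate sample. Model (A) covers a regression fitted on a separate sample when $U$ is independent of $V_2$.

**Definition 1.** Fix $\alpha\in(0,1/2)$. The separation rate $\rho_J$ is the infimum of those $\rho$ for which some test has size at most $\alpha$ and power at least $1-\alpha$, uniformly over the densities in the class and the first stages in (J). The test may depend on $s,L,\alpha,\delta$. The rates $\rho_M,\rho_I,\rho_A$ are defined in the same way.

All theorems assume $s\ge1$, $L\ge L_0(s)$ and $n\ge n_0(s,L,\alpha)$, and hold uniformly in $\delta\in[0,1]$. Theorems 1–3 hold both for the class given by Assumption 1 and for the smaller class given by Assumptions 1 and 2.

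### 3.2. First Stage Fitted on the Same Sample

Put $\kappa=\delta n^{(4s+5)/(8s+2)}$ and $\ell=\log(e+\kappa)$.

**Theorem 1.** *Under a uniform bound on the first-stage errors,*
$$\rho_J\asymp n^{-\frac{2s}{4s+1}}+\Big(\frac{\delta^2}{n\ell}\Big)^{\frac s{4s+3}}+\delta^{\frac s{s+1}}.$$

**Theorem 2.** *Under a mean-square bound,*
$$\rho_M\asymp n^{-\frac{2s}{4s+1}}+\Big(\frac{\delta^2}{n}\Big)^{\frac s{4s+3}}+\delta^{\frac s{s+1}}.$$

For $\delta=n^{-r}$, the middle term dominates when
$$\frac{s+1}{2s+1}<r<\frac{4s+5}{8s+2}.$$
For $r\le1/2$, both rates are $n^{-rs/(s+1)}$. With $s=2$, even $\delta=n^{-1/2}$ worsens the rate from $n^{-4/9}$ to $n^{-1/3}$.

The middle term has an informal explanation. An alternative with many small bumps slightly inflates the variance of local counts. A first stage that sees the sample can imitate this by enlarging the random fluctuations already present. The largest fluctuations require the largest moves, so a uniform bound is exhausted in the tails first. This accounts for the logarithm.

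### 3.3. First Stage Fitted on a Separate Sample

**Theorem 3.** $\rho_I\asymp n^{-2s/(4s+1)}+\delta^{s/(s+1)}$.

**Theorem 4.** *For the class given by Assumptions 1 and 2,* $\rho_A\asymp n^{-2s/(4s+1)}+\delta^{\min(s,3)}$.

In Theorem 4, recentering removes the linear effect of the first stage, and the quadratic effect preserves symmetry. The cubic effect cannot be removed. Comparing terms in the four theorems gives the accuracy thresholds.

**Corollary 1.** *Under the conditions of the corresponding theorem, the separation rate is of order $n^{-2s/(4s+1)}$ if and only if $\delta=O(n^{-r^*})$, with $r^*$ as in Table 1.*

**Table 1.** Required first-stage accuracy.

| Model | $r^*$ | $s=2$ | $s\to\infty$ |
|---|---|---|---|
| (J), (M) | $(4s+5)/(8s+2)$ | $13/18$ | $1/2$ |
| (I) | $(2s+2)/(4s+1)$ | $2/3$ | $1/2$ |
| (A) | $2s/\{(4s+1)\min(s,3)\}$ | $2/9$ | $1/6$ |

## 4. Test Statistics and Smoothing Parameter Selection

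For a bin width $h$, let $\varphi(v)=\max\{0,\min(v,1-v)\}$ and
$$\varphi_k(u)=\operatorname{sgn}(u)\,\varphi(|u|/h-k),\qquad k=0,1,\dots$$
These functions are odd, $1/h$-Lipschitz and bounded by $1/2$. At most one of them is nonzero at any point. Define
$$Q_n=\frac1{n(n-1)h}\sum_{i\ne j}\sum_k\varphi_k(\hat U_i)\varphi_k(\hat U_j),$$
$$S_n=\sum_k\Big[\frac12\prod_i\{1+\tau\varphi_k(\hat U_i)\}+\frac12\prod_i\{1-\tau\varphi_k(\hat U_i)\}-1\Big].$$
The statistic $Q_n$ is a binned counterpart of $I_n$. The leading term of $S_n$ in powers of $\tau$ is $\binom n2\tau^2hQ_n$, and the higher terms give more weight to large local imbalances. The relevant bin widths are
$$h_0=n^{-\frac2{4s+1}},\qquad h_1=\Big(\frac{\delta^2}{n\ell}\Big)^{\frac1{4s+3}},\qquad \bar h_1=\Big(\frac{\delta^2}n\Big)^{\frac1{4s+3}},\qquad h_2=\delta^{\frac1{s+1}}.$$

The test for (J) is as follows, with constants $\gamma$ and $C_0$ fixed in Appendix A.3.

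- **Step 1:** Set $h=\max(h_0,h_1,h_2)$, $d=\delta\sqrt{n/h}$ and $\zeta=\delta\sqrt n/h$.
- **Step 2:** Set $\lambda=\min\{\sqrt{\gamma\log(e+\zeta)},\,1/(2d)\}$ and $\tau=\lambda/\sqrt{nh}$.
- **Step 3:** Reject if $S_n>C_0R$, where $R=\lambda(1+\zeta)h^{-1/2}$.

In the other models we reject if $Q_n>Ch^{2s}$ for a suitable $C$. For (M) we take $h=\max(h_0,\bar h_1,h_2)$, and for (I) we take $h=\max(h_0,h_2)$. For (A) we take $h^s=\max(h_0^s,\delta^{\min(s,3)})$, and compute $Q_n$ from the second half of the residuals after subtracting the mean of the first half. In each model the claimed rate is of order $h^s$.

## 5. Conclusions

This paper has determined, up to constants, how first-stage error limits residual-based tests of symmetry in four models. An accuracy guarantee alone preserves the classical rate only if it is faster than $n^{-1/2}$. An additive fit on a separate sample can be much less accurate when the errors are smooth and independent of the regressors.

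The lower bounds are worst-case statements about first stages. They do not show that a particular estimator, such as least squares, is harmful, and they concern tests that use the residuals only. Adaptation to unknown $s$ and $\delta$, sharp constants and finite-sample performance are not studied.

## Appendix A. Proofs

### Appendix A.1. Proof of Proposition 1

Let $g$ be the half-normal density and $G$ its distribution function. Take a nonzero $\chi\in C_c^\infty(1,2)$, and set
$$\delta_n=\frac{n^{-1/2}}{\log n},\qquad a=\delta_nb^{-1/3},\qquad \Psi_n(u)=\delta_n\chi(u)\sin(ub^{-1/3}),\qquad D=\Psi_n'.$$
Then $a\to0$, $\|D\|^2\asymp a^2$, $\sup|D|\le Ca$ and $\sup|D''|\le Cab^{-2/3}$. For large $n$, define $T_n=(G+\Psi_n)^{-1}\circ G$ on $[1,2]$, and let $T_n$ be the identity elsewhere. It moves points by at most $C\delta_n$, and the transformed $X_i$ have density $f=g+D$.

For $x\in[1,2]$, the kernel $K_x$ has mean $x$ and variance $bx$. Taylor's formula gives $\int K_xD=D(x)+O(ab^{1/3})$. Hence
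$$EI_n=(1-n^{-1})\iint D(x)K_x(u)D(u)\,du\,dx\asymp a^2 .$$

By Stirling's formula, $\|K_x\|^2\le\sup_uK_x(u)\le C\min\{b^{-1},(bx)^{-1/2}\}$. Each summand of $I_n$ therefore has second moment $O(b^{-1/2})$. Its first-order projections are differences of values of $x\mapsto\int K_xD$ or of $u\mapsto\int K_x(u)D(x)\,dx$. The first function is bounded by $Ca$. The second has $L^2$ norm at most $Cab^{-1/4}$, by Minkowski's inequality. The variance formula for $U$-statistics gives
$$\operatorname{Var}I_n\le Cb^{-1/2}(a^2/n+1/n^2).$$

Since $na^2b^{1/2}=b^{-1/6}/\log^2n\to\infty$, this variance is $o(a^4)$, and $nb^{1/4}I_n\to\infty$ in probability. Moreover,
$$E\hat\sigma^2\le C\{1+(nb)^{-1}\}\int_0^\infty x^{-1/2}(f+g)(x)\,dx=O(1),$$
so the studentized statistic diverges too. With $D=0$, the mean vanishes and the variance bound gives $nb^{1/4}I_n=O_p(1)$. □

### Appendix A.2. Lower Bounds in Theorems 1–3

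Fix a nonzero $\Psi\in C_c^\infty(0,1)$ with $\int\Psi=0$, such that $\psi=\Psi'$ satisfies $|\psi|\le1$. On $[0,1]^N$ define the densities
$$\nu_t(x)=\tfrac12(\Pi^++\Pi^-),\qquad \Pi^\pm=\prod_{i=1}^N\{1\pm t\psi(x_i)\}.$$
Write $H(\nu,\nu')=\|\sqrt\nu-\sqrt{\nu'}\|$. This distance dominates total variation, and $H^2$ is subadditive over products.

**Lemma A1.** *Let $N\ge1$, $0<a\le1/2$ and $Na^2\le1$, and let $x$ be uniform on $[0,1]^N$.*

*(i) For $\Lambda=0$ and for every $\Lambda\ge1$, there is a diffeomorphism $T$ of the cube such that the density $\tilde\nu$ of $T(x)$ satisfies*
$$\sup_x\max_i|T_i(x)-x_i|\le C\Lambda a^2\sqrt N,\qquad H(\tilde\nu,\nu_a)\le CNa^2e^{-c\Lambda^2}.$$

*(ii) There is a diffeomorphism $T$ such that $T(x)$ has density $\nu_a$ and $E|T_i(x)-x_i|^2\le Ca^4N$ for each $i$.*

**Proof.** *Step 1: an exact flow.* Let $0\le t\le a$, $\psi_i=\psi(x_i)$ and $W=\sum_i\psi_i$. Put
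$$m=\frac{\Pi^+-\Pi^-}{\Pi^++\Pi^-}=\tanh\Big(\sum_i\operatorname{artanh}(t\psi_i)\Big),\qquad m_i=\frac{m-t\psi_i}{1-t^2\psi_i^2}.$$
Direct calculation gives
$$\nu_tm_i=\tfrac12\Big\{\prod_{j\ne i}(1+t\psi_j)-\prod_{j\ne i}(1-t\psi_j)\Big\},\qquad \partial_t\nu_t=\nu_t\sum_i\psi_im_i .$$
Since $\nu_tm_i$ does not depend on $x_i$, the vector field $v_i=-\Psi(x_i)m_i$ satisfies $\partial_t\nu_t+\operatorname{div}(\nu_tv)=0$.

We have $|m|\le t|W|+CNt^3\le t(|W|+C)$ and $|m_i-m|\le2t$. Hence
$$|v_i|\le Ct(|W|+1),\qquad |\partial_t\nu_t|/\nu_t\le Ct(W^2+N).\tag{A1}$$
Under $\nu_t$, the variable $W$ is a mixture of two sums of i.i.d. variables in $[-1,1]$. Both sums have mean at most $Nt\le\sqrt N$ in absolute value. Hoeffding's inequality gives
$$\Pr\{|W|\ge(1+z)\sqrt N\}\le2e^{-z^2/2},\qquad z\ge0.\tag{A2}$$

*Step 2: truncation.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Put $\beta=\Lambda\sqrt N$ and $\tilde v=\chi(W/\beta)v$, with $\tilde v=0$ if $\Lambda=0$. The component $\tilde v_i$ vanishes when $x_i$ is near $0$ or $1$, so the flow of $\tilde v$ preserves the cube. Let $T$ be this flow from time $0$ to time $a$. By (A1), $|\tilde v_i|\le Ct\beta$, which proves the displacement bound.

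For $\Lambda\ge1$, the error in the continuity equation is
$$G_t:=\frac{\partial_t\nu_t+\operatorname{div}(\nu_t\tilde v)}{\nu_t}=\{1-\chi(W/\beta)\}\frac{\partial_t\nu_t}{\nu_t}+\frac{\chi'(W/\beta)}\beta\sum_i\psi'(x_i)v_i .$$
For $\Lambda=0$ it is $\partial_t\nu_t/\nu_t$. In both cases (A1) gives $|G_t|\le Ct(W^2+N)\mathbf 1\{|W|\ge\beta\}$. By (A2) and the Cauchy–Schwarz inequality,
$$\|G_t\sqrt{\nu_t}\|\le CtNe^{-c\Lambda^2}.$$

*Step 3: Hellinger distance.* Let $\tilde\nu_t$ be the density obtained by carrying the uniform law along $\tilde v$. It is smooth and positive, and solves $\partial_t\tilde\nu_t+\operatorname{div}(\tilde\nu_t\tilde v)=0$. The difference $e_t=\sqrt{\nu_t}-\sqrt{\tilde\nu_t}$ satisfies $e_0=0$ and
$$\partial_te_t=-\tilde v\cdot\nabla e_t-\tfrac12e_t\operatorname{div}\tilde v+\tfrac12G_t\sqrt{\nu_t}.$$
Multiply by $2e_t$ and integrate. The first two terms give $-\int\operatorname{div}(e_t^2\tilde v)=0$. Hence $\frac d{dt}\|e_t\|^2\le\|e_t\|\,\|G_t\sqrt{\nu_t}\|$, and so
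$$\|e_a\|\le\tfrac12\int_0^a\|G_t\sqrt{\nu_t}\|\,dt .$$
This proves (i).

For (ii), take $\Lambda=\sqrt N$. Then $\tilde v=v$, so $\tilde\nu_t=\nu_t$. By (A1) and (A2),
$$E|T_i(x)-x_i|^2\le a\int_0^a\!\!\int v_i^2\nu_t\,dx\,dt\le Ca^4N.\qquad\square$$

**The alternatives.** Fix a smooth positive symmetric density $p_0$ with Gaussian tails that equals $1/8$ on $[1,2]$. Let $h$ be the bin width assigned in Section 4 to the model considered. Put $K=\lceil1/h\rceil$ and $a=c_0K^{-s}$, where $c_0\le1/2$ is a small constant. For $\epsilon\in\{-1,1\}^K$, define
$$p_\epsilon(u)=p_0(u)\Big\{1+a\sum_{k=0}^{K-1}\epsilon_k\psi(K(u-1)-k)\Big\}.$$
The sum has $H^j$ norm at most $C_jK^j$ for each integer $j$. By interpolation, its $H^s$ norm is at most $CK^s$. Also $\int\psi=\int x\psi(x)\,dx=0$. Hence $p_0$ and all $p_\epsilon$ satisfy Assumptions 1 and 2 when $L\ge L_0(s)$, and $\|D_{p_\epsilon}\|\ge cc_0h^s$.

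Under the alternatives we take $\Delta_i=0$. It suffices to find an admissible first stage under $p_0$ whose residuals are within total variation less than $1-2\alpha$ of a mixture of the laws $p_\epsilon^{\otimes n}$. Divide $[1,2]$ into $K$ equal cells, each rescaled to $[0,1]$.

*Case 1: $h=h_2$.* In each cell, apply the inverse of $x\mapsto x+a\Psi(x)$ to each observation. This first stage belongs to (I), because it moves points by at most $a/K\le\delta$. It turns $p_0$ exactly into $p_{(1,\dots,1)}$.

In the remaining cases we use the uniform mixture over $\epsilon$. The cell memberships and the observations outside $[1,2]$ have the same joint law under the mixture and under $p_0$. Given these, the cells are independent. The $N_k$ points in cell $k$ have joint density $1$ under $p_0$, and $\nu_a$ under the mixture.

Since $h\ge h_0\ge n^{-2/5}$, Chernoff's bound gives $\max_kN_k\le n/K$ with probability tending to one. We apply Lemma A1 in each nonempty cell on this event, and leave the data unchanged otherwise.

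The condition $N_ka^2\le1$ follows from $nh^{2s+1}\le1$. The latter is clear for $h=h_0$. If $h\in\{h_1,\bar h_1\}$ and $h\ge h_2$, it follows from $nh^{4s+3}\le\delta^2\le h^{2s+2}$.

*Case 2: $h=h_0$.* Take $\Lambda=0$, so that nothing is moved. The squared Hellinger distances of the cells sum to at most $Cc_0^4n^2h^{4s+1}=Cc_0^4$.

*Case 3: $h=h_1$ in model (J).* Take $\Lambda^2=\Gamma\ell$ with a constant $\Gamma\ge1$. In the original scale, each point moves by at most
$$CK^{-1}\Lambda a^2\sqrt{n/K}\le Cc_0^2\sqrt{\Gamma\ell n}\,h^{2s+3/2}=Cc_0^2\sqrt\Gamma\,\delta .$$
Moreover, $n^2h_1^{4s+1}=(\kappa^2/\ell)^{(4s+1)/(4s+3)}\le e^{2\ell}$. The squared Hellinger distances therefore sum to at most $Cc_0^4e^{2\ell-2c\Gamma\ell}$. Choose $\Gamma\ge1/c$, and then $c_0$ so small that the displacement is at most $\delta$.

*Case 4: $h=\bar h_1$ in model (M).* Use Lemma A1(ii). Then
$$E\,n^{-1}\sum_i\Delta_i^2\le CK^{-2}a^4n/K\le Cc_0^4nh^{4s+3}=Cc_0^4\delta^2.$$
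Leave the data unchanged whenever the bound in (M) would be violated. By Markov's inequality, this has probability at most $Cc_0^4$.

In Cases 2–4 the total variation distance is at most $Cc_0^2+o(1)$, uniformly in $\delta$. This is less than $1-2\alpha$ for small $c_0$ and large $n$. □

### Appendix A.3. Upper Bound in Theorem 1

Only Assumption 1 is used. Define
$$B_k=\{u:kh\le|u|<(k+1)h\},\qquad A_k=\{u:(k-1)h\le|u|<(k+2)h\},$$
$$\pi_k=\Pr(U\in A_k),\qquad \theta_k=E\varphi_k(U),\qquad \Theta=h^{-1}\sum_k\theta_k^2 .$$
Every point belongs to at most three of the sets $A_k$. Thus $\sum_k\pi_k\le3$, and also $\pi_k\le6Lh$.

**Lemma A2.** *We have $\Theta\le\|D_p\|^2$. If $\|D_p\|\ge C_*h^s$ for a sufficiently large constant $C_*$, then $\Theta\ge\|D_p\|^2/64$.*

**Proof.** Since $\theta_k=\int_0^\infty\varphi(u/h-k)D_p(u)\,du$, the first claim follows from the Cauchy–Schwarz inequality.

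The number $4\theta_k/h$ is a weighted average of $D_p$ over $[kh,(k+1)h]$. The step function $\bar D$ with these values satisfies $\|\bar D\|^2=16\Theta$ and $\|D_p-\bar D\|\le h\|D_p'\|$. The Sobolev interpolation inequality $\|D'\|\le C\|D\|^{1-1/s}\|D\|_{H^s}^{1/s}$ holds on the half-line [13, Chapter 1]. It gives $h\|D_p'\|\le CC_*^{-1/s}\|D_p\|\le\|D_p\|/2$. □

**Lemma A3.** *Let $w_k$ be positive bounded functions equal to one outside $A_k$. Put $Z_k=\prod_iw_k(U_i)/(Ew_k)^n$ and $g_k=(w_k-1)/Ew_k$. For any finite linear combination,*
$$\operatorname{Var}\Big(\sum_kc_kZ_k\Big)\le3\sum_kc_k^2\{(1+Eg_k^2)^n-1\}.$$

**Proof.** Expand $Z_k=\prod_i\{1+g_k(U_i)-Eg_k\}$ over subsets $J$ of the indices. The resulting components of $\sum_kc_kZ_k$ are orthogonal. The component for a nonempty $J$ is an orthogonal projection of $\sum_kc_k\prod_{i\in J}g_k(U_i)$. At most three terms of this sum are nonzero at any point. The second moment of the component is therefore at most $3\sum_kc_k^2(Eg_k^2)^{|J|}$. Sum over $J$. □

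**Step 1: removing the first stage.** Put $\eta=2\tau\delta/h$. Then $n\eta h=2\lambda d\le1$. Since $nh\ge1$ and $\delta\le h\le1$, we have $\eta\le\min(1,2\tau)$. Step 2 will show that $\tau\le1$.

The function $\log(1\pm\tau\varphi_k)$ is $2\tau/h$-Lipschitz. It vanishes at both $U_i$ and $\hat U_i$ unless $U_i\in A_k$. For every first stage in (J), therefore,
$$\prod_i\underline w_k^\pm(U_i)\le\prod_i\{1\pm\tau\varphi_k(\hat U_i)\}\le\prod_i\overline w_k^\pm(U_i),\tag{A3}$$
where
$$\underline w_k^\pm=(1\pm\tau\varphi_k)e^{-\eta\mathbf 1_{A_k}},\qquad \overline w_k^\pm=(1\pm\tau\varphi_k)e^{\eta\mathbf 1_{A_k}}.$$

Each of these functions is at least $1/(2e)$, and differs from one by at most an absolute constant times $\tau\mathbf 1_{A_k}$. Since $n\tau^2=\lambda^2/h$, Lemma A3 gives, for each of the four families,
$$\operatorname{Var}\Big(\sum_kc_kZ_k\Big)\le C\lambda^2e^{C_1\lambda^2}h^{-1}\sum_kc_k^2\pi_k,\tag{A4}$$
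where $C_1$ depends only on $L$. Set $\gamma=1/(2C_1+2)$.

**Step 2: the tuning parameters.** We claim that
$$e^{(C_1+1)\lambda^2}\le Ch^{-1/4},\qquad \lambda^2e^{C_1\lambda^2}/h\le CR^2,\qquad ch^{-1/2}\le R\le C/h,\tag{A5}$$
$$R\le C\lambda^2nh^{2s}.\tag{A6}$$

By construction, $e^{(C_1+1)\lambda^2}\le(e+\zeta)^{1/2}$, which gives the second bound in (A5). It also gives the first when $d\le1$, since then $\zeta\le h^{-1/2}$. When $d>1$, the first bound follows from $\lambda<1/2$. Thus $\lambda^2\le C\log(e/h)$, and $nh\ge n^{3/5}$ yields $\tau\le1$ for large $n$.

Next, $R=\lambda h^{-1/2}+\lambda d/h$, where $\lambda d\le1/2$ and either $\lambda\ge\sqrt\gamma$ or $\lambda d=1/2$. This gives the third bound in (A5).

For (A6), put $x=h/h_0\ge1$, so that $nh^{2s+1/2}=x^{2s+1/2}$ and $\zeta=\kappa/x$. We must show that $(1+\zeta)/\lambda\le Cx^{2s+1/2}$. There are three cases.

- Suppose $\lambda=1/(2d)$. Since $h\ge h_2$, we have $d^2\le d\zeta\le x^{2s+1/2}$, which suffices.
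- Suppose $\lambda^2=\gamma\log(e+\zeta)$ and $\zeta\le\sqrt\kappa$. Then $\zeta\le x$ and $\lambda\ge\sqrt\gamma$, which suffices.
- Suppose $\lambda^2=\gamma\log(e+\zeta)$ and $\zeta>\sqrt\kappa$. Then $\lambda^2\ge\gamma\ell/2$, while $h\ge h_1$ gives $\zeta/\sqrt\ell\le x^{2s+1/2}$.

The partial sums of $S_n$ are almost surely eventually equal to $S_n$. It is therefore enough to prove the probability bounds below for all sufficiently long finite sums.

**Step 3: size.** Under $H_0$, we have $E\overline w_k^\pm=1+(e^\eta-1)\pi_k$. Since $n\eta\pi_k\le6L$,
$$1\le(E\overline w_k^\pm)^n\le1+Cn\eta\pi_k\le C.$$
Replace the products in $S_n$ by their upper bounds in (A3). The resulting sum has mean at most $Cn\eta\le CR$. By (A4) and (A5), its variance is at most $CR^2$. Chebyshev's inequality gives size at most $\alpha$ for a sufficiently large $C_0$.

**Step 4: a lower bound for partial sums.** For general $p$,
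$$E\underline w_k^\pm=b_k\pm e^{-\eta}\tau\theta_k,\qquad b_k=1-(1-e^{-\eta})\pi_k .$$
For large $n$ we have $1\ge b_k^n\ge\max(c,1-n\eta\pi_k)$. In the average of the two $n$th powers, the odd terms cancel and the even terms are nonnegative. Hence
$$\mu_k:=\tfrac12\sum_\pm(E\underline w_k^\pm)^n\ge b_k^n+y_k,\qquad y_k:=c_1n^2\tau^2\theta_k^2,$$
for a constant $c_1>0$. Note that $\sum_ky_k=c_1n\lambda^2\Theta$.

Take a finite set $\mathcal K$ of indices and numbers $0\le\tilde y_k\le\min(y_k,h^{-1/4})$, and put $Y=\sum_{k\in\mathcal K}\tilde y_k$. Use the lower bound in (A3), and then multiply the two nonnegative products for index $k$ by $(b_k^n+\tilde y_k)/\mu_k\le1$. This shows that the part of $S_n$ indexed by $\mathcal K$ is at least
$$\sum_{k\in\mathcal K}(c_k^+Z_k^++c_k^-Z_k^--1),\qquad c_k^\pm\ge0,\quad c_k^++c_k^-=b_k^n+\tilde y_k,$$
where $Z_k^\pm$ is formed from $\underline w_k^\pm$.

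This sum has mean at least $Y-3n\eta\ge Y-CR$. By (A4) and (A5), its variance is at most
$$C\lambda^2e^{C_1\lambda^2}(h^{-1}+h^{-1/4}Y)\le C(R^2+RY).$$
With probability at least $1-\alpha/2$, therefore,
$$\text{the part of }S_n\text{ indexed by }\mathcal K\text{ is at least }Y/2-C_2R.\tag{A7}$$

**Step 5: power.** Suppose $\|D_p\|\ge C_*h^s$.

First assume that $y_k\le h^{-1/4}$ for all $k$, and take $\tilde y_k=y_k$. For a sufficiently large $\mathcal K$, Lemma A2 and (A6) give $Y\ge cC_*^2R$. By (A7), the test rejects with probability at least $1-\alpha/2$ once $C_*$ is large.

Otherwise, $n\tau|\theta_j|\ge ch^{-1/8}$ for some $j$. Choose the sign $\pm$ to be that of $\theta_j$. Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we find that $\sum_i\log\underline w_j^\pm(U_i)$ has mean at least $ch^{-1/8}-C(\lambda^2+1)$. Its variance is at most $C\lambda^2$.

Recall that $\lambda^2\le C\log(e/h)$ and $R\le C/h$. There is thus a constant $h'>0$ such that, for $h\le h'$, the $j$th term of $S_n$ exceeds $(C_0+C_2)R$ with probability at least $1-\alpha/2$. Applying (A7) to the other indices with $\tilde y_k=0$ gives power at least $1-\alpha$.

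Finally, enlarge $C_*$ so that $C_*h'^s>L$. For $h>h'$ the alternative is then empty. □

### Appendix A.4. Upper Bounds in Theorems 2 and 3

**Lemma A4.** *Let $h_0\le h\le1$. Let $Q$ be the statistic $Q_n$ computed from i.i.d. variables $W_i$ with $\Pr(W\in B_k)\le Ch$ for all $k$. Put $\Theta_W=h^{-1}\sum_k\{E\varphi_k(W)\}^2$. With probability at least $1-\alpha/2$,*
$$\Theta_W/2-Ch^{2s}\le Q\le2\Theta_W+Ch^{2s}.$$

**Proof.** The mean of $Q$ is $\Theta_W$. Because the supports are disjoint, the kernel has second moment $h^{-2}\sum_k(E\varphi_k^2)^2\le C/h$. Its first projection has second moment $h^{-2}\sum_k(E\varphi_k)^2E\varphi_k^2\le C\Theta_W$. Hence
$$\operatorname{Var}Q\le C\{\Theta_W/n+1/(n^2h)\}\le C(\Theta_Wh^{2s}+h^{4s}).$$
Apply Chebyshev's inequality. □

**Proof for Theorem 3.** Since $\delta\le h$, we have $\Pr(\hat U\in B_k)\le\pi_k$ and $|E\varphi_k(\hat U)-\theta_k|\le\pi_k\delta/h$. Therefore
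$$|\Theta_{\hat U}^{1/2}-\Theta^{1/2}|\le C\delta/h\le Ch^s .$$
By Lemmata A2 and A4, with probability at least $1-\alpha/2$ we have $Q_n\le Ch^{2s}$ under $H_0$, and $Q_n\ge(cC_*^2-C)h^{2s}$ when $\|D_p\|\ge C_*h^s$. Take $C_*$ large. □

**Proof for Theorem 2.** Put $M=\lceil12Lnh\rceil$. The probability that some $B_k$ contains at least $M$ of the $U_i$ is at most
$$\sum_k\{en\Pr(U\in B_k)/M\}^M\le(en/M)2^{1-M},$$
which tends to zero uniformly. We work outside this event.

Let $V_k=\sum_i\varphi_k(U_i)$ and $\hat V_k=\sum_i\varphi_k(\hat U_i)$. Two kinds of indices contribute to $\hat V_k-V_k$.

For indices with $U_i\in A_k$, the Lipschitz bound and the Cauchy–Schwarz inequality show that the squared contribution is at most $C(n/h)\sum_{U_i\in A_k}\Delta_i^2$.

Let $\mathcal I_k$ be the set of indices with $U_i\notin A_k$ and $\hat U_i\in B_k$, and let $n_k$ be its size. Each such index has $|\Delta_i|\ge h$. For every $j\ge1$, at most $Cnhj$ of them have $|\Delta_i|\le jh$. At least half therefore have $|\Delta_i|\ge ch\max\{1,n_k/(nh)\}$. It follows that $n_k^2\le C(n/h)\sum_{i\in\mathcal I_k}\Delta_i^2$.

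The sets $\mathcal I_k$ are disjoint. Summing over $k$ gives
$$\sum_k(\hat V_k-V_k)^2\le Cn^2\delta^2/h.$$

Let $Q$ be the statistic computed from the $U_i$, and $Q_+=\max(Q,0)$. Then
$$n(n-1)hQ=\sum_kV_k^2-\sum_{i,k}\varphi_k^2(U_i).$$
The last sum is at most $n$. Passing to the residuals changes it by at most $\sum_i|\Delta_i|/h\le n\delta/h$. Consequently,
$$|Q_n-Q|\le C\Big\{\frac{\delta\sqrt{Q_+}}h+\frac\delta{\sqrt n\,h^{3/2}}+\frac{\delta^2}{h^2}+\frac\delta{nh^2}\Big\}\le C(h^s\sqrt{Q_+}+h^{2s}),$$
where we used $h\ge\max(\bar h_1,h_2)$ and $nh\ge1$.

On the event of Lemma A4, the right-hand side is at most $\Theta/4+Ch^{2s}$. Lemma A2 completes the proof as before. □

### Appendix A.5. Proof of Theorem 4

Write $\mathcal F$ for the characteristic function. By Plancherel's identity, $\|D_p\|^2=\pi^{-1}\int(\operatorname{Im}\mathcal Fp)^2$.

**Upper bound.** Let $\varepsilon$ be the mean of the first half of the residuals minus $E\Delta$. With probability at least $1-\alpha/2$, we have $|\varepsilon|\le Cn^{-1/2}\le Ch^s$. Condition on the first half and on this event.

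The recentered residuals in the second half are i.i.d. with density $\tilde p=p*\mu$, where $\mu$ is the law of $\Delta-E\Delta-\varepsilon$. This density satisfies Assumption 1 with $2L$ in place of $L$. Since $|\sin z-z|\le|z|^3/6$ and $\Delta-E\Delta$ has mean zero,
$$|\operatorname{Im}\mathcal F\mu(\omega)|\le C\min(1,|\delta\omega|^3)+|\varepsilon\omega|.$$
The Sobolev bound on $p$ gives
$$\|\mathcal Fp\cdot\operatorname{Im}\mathcal F\mu\|\le C(\delta^{\min(s,3)}+|\varepsilon|)\le Ch^s.$$

Now
$$\operatorname{Im}\mathcal F\tilde p=\operatorname{Im}\mathcal Fp\,\operatorname{Re}\mathcal F\mu+\operatorname{Re}\mathcal Fp\,\operatorname{Im}\mathcal F\mu .$$
Under $H_0$, this yields $\|D_{\tilde p}\|\le Ch^s$. For general $p$, we have $\operatorname{Re}\mathcal F\mu\ge1/2$ on $|\omega|\le1/(2\delta+|\varepsilon|)$. Outside this interval, $\mathcal Fp$ has norm at most $C(2\delta+|\varepsilon|)^s\le Ch^s$. Hence
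$$\|D_{\tilde p}\|\ge\|D_p\|/2-Ch^s.$$
Apply Lemmata A2 and A4 to $\tilde p$. Halving the sample size changes only the constants.

**Lower bound.** Case 2 of Appendix A.2, applied with $h=h_0$, moves no observation and gives $\rho_A\ge ch_0^s$.

For $\delta>0$, let $\mu$ put mass $1/3$ at $\delta$ and mass $2/3$ at $-\delta/2$. Define
$$p_1(u)\propto e^{-u^2/2}\{1+\tfrac12\delta^s\cos(u/\delta)\},\qquad p_2=p_1*\mu .$$
Both densities satisfy Assumptions 1 and 2 for $L\ge L_0(s)$, and $p_1$ is symmetric. The residuals have exactly the same law under $p_1$ with $\Delta\sim\mu$ as under $p_2$ with $\Delta=0$.

For $0\le\delta\omega\le2$,
$$|\operatorname{Im}\mathcal F\mu(\omega)|=\tfrac23\sin(\delta\omega/2)\{1-\cos(\delta\omega/2)\}\ge c(\delta\omega)^3 .$$
Moreover, $\mathcal Fp_1\ge c$ on $[0,1]$, and $\mathcal Fp_1\ge c\delta^s$ on $[1/\delta,1/\delta+1]$. Integrating over these two intervals gives $\|D_{p_2}\|\ge c(\delta^3+\delta^s)$. Thus $\rho_A\ge c\delta^{\min(s,3)}$. □
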